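# A Short Proof of the Optimal Inventory Formula for K-Chain Flexibility Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the closed-form solution, due to Simchi-Levi, Wang and Wei, of a robust inventory problem with flexible plants. In this setting, N plants and N products form a K-chain, capacities and demands range separately over permutation-invariant sets, and the firm minimizes total inventory subject to a nonnegative allowance on total shortage. We give a short, self-contained proof of their formula in its full generality. A least-squares production schedule shows that the stated inventory is sufficient, and a sum over blocks of consecutive products shows that it is necessary. The proof uses no linear programming duality, network flow theorem or integrality argument.

**Keywords:** process flexibility, inventory, K-chain, robust optimization, load balancing

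## 1 Introduction

A manufacturer that loses a plant can serve its customers from stock or move production to the plants that remain. How much stock it needs depends on how flexible those plants are. Simchi-Levi, Wang and Wei (2015), abbreviated SWW below, quantify this dependence. Their main analytical result, Proposition 1, gives the optimal inventory for a K-chain design under symmetric uncertainty in capacity and demand.

Proving that result means answering two questions. (i) Why does the stated inventory admit an acceptable production schedule in every scenario? (ii) Why can no other allocation, however uneven, use less? In this note we answer both directly from the definition of the model.

### 1.1 Overview and Summary of Results

**Sufficient Inventory.** For question (i), SWW dualize the scheduling problem and use total unimodularity to obtain a minimum-cut formula (their Lemma 2). From it they derive the worst-case shortage (their Lemma 4). We instead run every plant at full capacity and minimize the sum of squared mismatches between supply and demand. A single exchange within one plant shows that a plant able to make a product in shortage makes only products in shortage. The total shortage can then be read off and bounded in one line. The squared objective is what lets one exchange suffice. Under the original objective, an improvement may require rerouting production along a path through many plants.

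**Necessary Inventory.** For question (ii), SWW prove that the shortage function is convex (their Lemma 1), symmetrize an optimal allocation (their Lemma 3), and apply their worst-case formula. We add the N inequalities that any feasible allocation must satisfy on blocks of t consecutive products. This needs neither convexity nor the prior existence of an optimum.

**The Complete Argument.** The result is stated in §3.1 and proved in Appendix A.1, without any of the four lemmas. The proof includes the count of plants serving a set of products, which SWW assert without argument. Its only outside fact is that a continuous function attains its minimum on a nonempty compact set. In §3.2, the same inequalities give SWW's criterion for freedom of inventory placement, for storage limits that accommodate the required stock and do not exceed the smallest possible demand.

### 1.2 Related Literature

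Chain designs originate with Jordan and Graves (1995). Simchi-Levi and Wei (2015) analyze worst-case performance under symmetric uncertainty through plant cover indices, and Mehmanchi et al. (2021) extend that approach to plant and arc disruptions. The model and both propositions below are due to SWW. Our numbering and comparisons refer to their January 2015 manuscript; the journal version is Simchi-Levi et al. (2018). Their minimum-cut formula is a form of the supply–demand theorem of Gale (1957). Citing that theorem would shorten their text, but would leave the existence of a schedule to the cited result.

Our scheduling device comes from load balancing. Hajek (1990) shows that assignments minimizing a strictly convex cost of the loads are locally balanced, and our exchange is the elementary step behind that fact. Fujishige (1980) proves the corresponding tightness of level sets for the minimum-norm base of a polymatroid. Delgosha and Anantharam (2017) use level sets of balanced allocations to evaluate the load above a threshold, and Gonczarowski and Tennenholtz (2014) derive Hall's theorem from equilibria of resource selection games. Double counting over arcs of a cycle is also standard (e.g., Katona 1972). Our contribution is to combine these known ideas into a direct proof of the inventory formula.

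## 2 Model

There are N plants and N products, each labeled by the integers modulo N. Fix an integer $1\le K\le N$. In the K-chain, plant $i$ can make products $i,i+1,\dots,i+K-1$. For a set $A$ of products, let $P(A)$ be the set of plants that can make some product in $A$. For a vector $v$ and a set $A$ of indices, write $v(A)=\sum_{j\in A}v_j$.

### 2.1 Shortage Function

Let $s,c,d\in\mathbb R_+^N$ be the inventories, capacities and demands. A *schedule* is a matrix $x\ge0$ such that $\sum_j x_{ij}\le c_i$ for every $i$, and $x_{ij}=0$ whenever plant $i$ cannot make product $j$. It leaves the residual demands

$$r_j=d_j-s_j-\sum_i x_{ij},$$

which may have either sign. The shortage function is

$$\Pi(s,c,d)=\min_{x}\ \sum_{j=1}^N\max\{r_j,0\},$$

with the minimum taken over all schedules. This is SWW's second-stage program with the lost-sales variables eliminated.

### 2.2 Robust Inventory Problem

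Let $\mathcal U_c,\mathcal U_d\subseteq\mathbb R_+^N$ be nonempty and *symmetric*, that is, closed under permutations of coordinates. Let $\mathcal U_d$ be bounded, so that worst-case demand is finite. Neither set has to be convex or closed. Given a shortage allowance $\delta\ge0$, the firm solves

$$\text{Problem-WM:}\qquad \min_{s\ge0}\ \sum_{j=1}^N s_j\quad\text{s.t.}\quad \Pi(s,c,d)\le\delta\quad\forall\, c\in\mathcal U_c,\ d\in\mathcal U_d .$$

## 3 Analysis for K-Chain Designs

**Definition 1.** For $1\le t\le N$, let

$$D^{\max}(t)=\sup_{d\in\mathcal U_d}\sum_{j=1}^t d_j,\qquad C^{\min}(t)=\inf_{c\in\mathcal U_c}\sum_{i=1}^t c_i,$$

$$m(t)=\min\{t+K-1,\,N\},\qquad g(t)=D^{\max}(t)-C^{\min}(m(t))-\delta .$$

By symmetry, $D^{\max}(t)$ and $C^{\min}(t)$ are unchanged if the first $t$ coordinates are replaced by any other $t$ coordinates.

### 3.1 Total Inventory

**Proposition 1** (SWW, Proposition 1). *In the model of §2, an optimal solution of Problem-WM is $s_1=\dots=s_N=s^*$, where*

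$$s^*=\max\Big\{0,\ \max_{1\le t\le N}\frac{g(t)}{t}\Big\}.$$

Separating $t\le N-K$, where $m(t)=t+K-1$, from $t>N-K$, where $m(t)=N$, gives the expression in SWW. The term 0 appears in the formula at the end of their proof, and it is needed when every $g(t)$ is negative.

**Example.** Consider the constant-demand case of SWW's example. All demands equal 1, any one plant may fail, the other plants have capacity 1, and $\delta=0$. Then $g(t)=t-m(t)+1$. For $K=1$, every $g(t)$ equals 1 and the total inventory is $N$. For $K\ge2$, we have $g(t)\le0$ for $t<N$ and $g(N)=1$, so the total inventory is 1.

### 3.2 Inventory Freedom

SWW also ask when the stock can be placed arbitrarily, subject to a storage limit $u$ for each product. Put $R=g(N)$.

**Proposition 2** (SWW, Proposition 2). *In the model of §2, suppose that $0\le R\le Nu$ and that $u\le d_j$ for all $d\in\mathcal U_d$ and all $j$. Then every $s\in[0,u]^N$ with $\sum_j s_j=R$ is optimal for Problem-WM if and only if*

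$$g(t)\le\max\{0,\ R-(N-t)u\}\qquad\text{for all }1\le t\le N-K.$$

The hypothesis $0\le R\le Nu$ says exactly that such allocations exist. The two branches of the maximum give conditions (19) and (20) of SWW.

## 4 Conclusion

Under symmetric uncertainty, the optimal inventory of a K-chain follows from two observations. A least-squares schedule directs all accessible capacity to the products in shortage, so it is enough for every set of $t$ products to hold $g(t)$ units, for each $t$. Conversely, every block of $t$ consecutive products must hold that much. These blocks cover the products evenly, so an uneven allocation cannot save inventory.

## References

Delgosha, P., V. Anantharam. 2017. Load balancing in hypergraphs. arXiv:1710.00308.

Fujishige, S. 1980. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* 5 186–196.

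Gale, D. 1957. A theorem on flows in networks. *Pacific Journal of Mathematics* 7 1073–1082.

Gonczarowski, Y. A., M. Tennenholtz. 2014. A hydraulic approach to equilibria of resource selection games. arXiv:1403.7605.

Hajek, B. 1990. Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory* 36 1398–1414.

Jordan, W. C., S. C. Graves. 1995. Principles on the benefits of manufacturing process flexibility. *Management Science* 41 577–594.

Katona, G. O. H. 1972. A simple proof of the Erdős–Chao Ko–Rado theorem. *Journal of Combinatorial Theory, Series B* 13 183–184.

Mehmanchi, E., H. Bidkhori, O. A. Prokopyev. 2021. Analysis of process flexibility designs under disruptions. *IISE Transactions* 53.

Simchi-Levi, D., H. Wang, Y. Wei. 2015. Increasing supply chain robustness through process flexibility and inventory. Manuscript, version of January 1.

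Simchi-Levi, D., H. Wang, Y. Wei. 2018. Increasing supply chain robustness through process flexibility and inventory. *Production and Operations Management* 27 1476–1491.

Simchi-Levi, D., Y. Wei. 2015. Worst-case analysis of process flexibility designs. *Operations Research* 63 166–185.

## Appendix

## A Theoretical Proofs

### A.1 Proof of Proposition 1

The set of labels $P(A)=A\cup(A-1)\cup\dots\cup(A-K+1)$ is obtained from $A$ by applying $B\mapsto B\cup(B-1)$ a total of $K-1$ times. This operation adds at least one element to any nonempty proper subset of the cycle, and it lengthens a proper block of consecutive labels by exactly one. Hence, for nonempty $A$,

$$|P(A)|\ge m(|A|),\quad\text{with equality if $A$ is a block of consecutive products.}\tag{1}$$

*Feasibility.* Let $s=(s^*,\dots,s^*)$. By the definition of $s^*$, we have $s\ge0$ and

$$s(A)\ge g(|A|)\quad\text{for every nonempty set $A$ of products.}\tag{2}$$

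Fix $c\in\mathcal U_c$ and $d\in\mathcal U_d$. The schedules that run every plant at full capacity form a nonempty compact set. Choose one that minimizes $\sum_j r_j^2$, and let $A=\{j:r_j>0\}$. If $A$ is empty there is no shortage, so assume $t=|A|\ge1$.

Suppose that a plant able to make some $j\in A$ makes a positive amount of some $k\notin A$. Moving $\varepsilon$ units of its output from $k$ to $j$ changes the sum of squares by

$$(r_j-\varepsilon)^2+(r_k+\varepsilon)^2-r_j^2-r_k^2=-2\varepsilon\,(r_j-r_k-\varepsilon).$$

Since $r_j>0\ge r_k$, this is negative for small $\varepsilon>0$, a contradiction. So the plants in $P(A)$ spend their entire capacity on $A$. By (1), symmetry and (2),

$$\Pi(s,c,d)\le r(A)=d(A)-c(P(A))-s(A)\le D^{\max}(t)-C^{\min}(m(t))-g(t)=\delta .$$

*Optimality.* Now let $s$ be any feasible allocation, and let $B$ be a block of $t$ consecutive products. No schedule makes more than $c(P(B))$ units of these products. Thus, for all $c\in\mathcal U_c$ and $d\in\mathcal U_d$,

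$$\delta\ge\Pi(s,c,d)\ge d(B)-c(P(B))-s(B).$$

Taking the supremum over $c$ and $d$, and using symmetry and the equality in (1), gives

$$s(B)\ge g(t).\tag{3}$$

Add (3) over the $N$ starting positions of the block. Each product is counted $t$ times, so $t\sum_j s_j\ge N g(t)$. This holds for every $1\le t\le N$, and $s\ge0$. Therefore $\sum_j s_j\ge Ns^*$. ∎

### A.2 Proof of Proposition 2

Let $S=\{s\in[0,u]^N:\sum_j s_j=R\}$ and $h(t)=\max\{0,R-(N-t)u\}$. For any set $A$ of $t$ products,

$$\min_{s\in S}s(A)=h(t).\tag{4}$$

Indeed, the other products hold at most $(N-t)u$ units. Filling them first attains the bound, and the remainder fits in $A$ because $R\le Nu$.

If every $s\in S$ is optimal, then (3) and (4) give $g(t)\le h(t)$ for all $t$.

Conversely, suppose that $g(t)\le h(t)$ for $t\le N-K$. For $t>N-K$ we have $m(t)=N$. Moreover, $D^{\max}(t)\le D^{\max}(N)-(N-t)u$, since every demand is at least $u$. Hence $g(t)\le R-(N-t)u\le h(t)$ in this range as well. By (4), every $s\in S$ satisfies (2). The feasibility argument in A.1 used only (2) and $s\ge0$, so every $s\in S$ is feasible. Finally, (3) with $t=N$ shows that no feasible allocation has total less than $R$. Every $s\in S$ is therefore optimal. ∎
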